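# Efficient Learnability of Influence from Undated Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that influence can be learned in polynomial time from cascades that are each seen once, at an unrecorded random time. A snapshot shows which nodes are susceptible, which are contagious, and which have finished spreading. One snapshot per cascade suffices for the Independent Cascade (IC) model, the Linear Threshold (LT) model with random thresholds, and other threshold models with log-concave thresholds. The directed network and the seed distribution are arbitrary. The learner is proper, and it recovers the law of the whole timed cascade in total variation. We also show that two cascades per seed set suffice to learn the influence function of any Markov model whose rates are linear in its parameters. This covers continuous-time IC, SIR, SIS and Voter dynamics. For that class as a whole, one cascade per seed set is not enough under a standard cryptographic assumption.

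## 1 Introduction

Predicting the spread of a product or a disease through a network requires an influence model fitted to past cascades. The standard fitting methods use the time at which each node was influenced. These times are often unavailable: a survey records who has been infected, but seldom when.

Narasimhan, Parkes and Singer [1] cast the problem as PAC learning. They showed that seed sets and final influenced sets are statistically sufficient, but for the IC model their learner must solve a non-convex problem. Their efficient IC learner uses activation times, and it assumes independent seeds and bounds on the edge probabilities. They also asked about models more general than IC and LT.

We study an intermediate kind of data. Each cascade is inspected once, at a random time that is not recorded. Most cascades may have ended by then, and for those we see only the final set. The others are caught in progress. We never see a transition from one state to the next.

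*Can influence be learned efficiently, on every network and for every seed distribution, from such snapshots alone?*

**Main results.** The answer is yes, for a wide range of models.

- **Independent Cascade and threshold models:** One snapshot per cascade gives proper learning in polynomial time (Theorem 1). We need no lower bound on the weights, no correlation decay, no acyclicity and no independence among seeds. The graph may be unknown. The guarantee covers the joint law of all activation times, although no time is ever recorded. The proof shows that a perceptron-like update points toward the true parameters from everywhere in the parameter space.

- **Continuous-time and Voter models:** Suppose the dynamics apply known rules at unknown rates, and each seed set starts two independent cascades. Then the influence function is properly learnable in polynomial time (Theorem 6). The rules may be arbitrary efficient randomized programs. With one cascade per seed set, this problem is cryptographically hard (Theorem 7).

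These results concern snapshots, which carry more information than final sets. Some extra information is needed: Theorem 1 cannot be extended to final sets unless sparse parities with noise are easy to learn (Proposition 5).

**Related work.** Efficient estimators with guarantees mostly use activation times [1, 5, 6, 7], and those of [1, 5, 7] also use independent seeds. Kagan, Levina and Zhu [8] study threshold models with general threshold distributions, using complete traces. Without times, Amin, Heidari and Kearns [9] recover restricted families of graphs. Du et al. [3] and He et al. [4] give improper learners that are efficient when a good proposal distribution for reachable sets is available. The proper learners of [4] are not efficient. We know of no earlier polynomial-time guarantee for cascades on arbitrary directed networks, with arbitrary seeds, that uses no observed transitions.

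Balance equations for snapshots of a Markov process are classical [11], and Dettmer and Berg [10] fit steady-state snapshots with them. There are exponentially many such equations, and our task is to find a tractable family that controls the prediction error.

Several of our tools come from elsewhere. The update in Section 3 resembles the GLM-tron [12], and its potential is the matching loss of [13]. The telescoping step is a nonlinear relative of the stability argument for temporal-difference learning [14]. Section 4 uses the performance difference identity [15]. Swamy et al. [16] combine that identity with no-regret learning and resets to expert states, while searching a class of discriminators. In our setting that search would itself be a hard learning problem, and the second cascade replaces it. The proof of Theorem 7 follows the approach of [18], using the encryption scheme of [17].

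## 2 Preliminaries

**Influence models.** Let $V$ be a set of $n$ nodes. Each node $u$ draws an independent threshold $\xi_u$ with a known survival function $\Phi(x)=\mathbf P(\xi_u>x)$. The *exposure* of $u$ to a set $A\subseteq V$ is
$$x_u^{\mathbf w}(A)=\langle \mathbf w_u,f_u(A)\rangle .$$
Here $f_u$ is a known feature map with entries in $[0,1]$ and $f_u(\emptyset)=0$. The unknown vector $\mathbf w=(\mathbf w_u)_{u\in V}$ has $r$ coordinates.

A *state* is a pair $Z=(R,I)$ of disjoint sets, the *retired* and the *contagious* nodes. These nodes have been influenced. The remaining nodes form the *susceptible* set $S$. A cascade starts at $Z_0=(\emptyset,X)$, where the seed set $X$ is drawn from an unknown distribution $\mu$. One step proceeds as follows.

1. A known, efficiently samplable *schedule* picks $B\subseteq I$, using only the current state and fresh randomness.
2. The nodes of $B$ exert their influence and retire, giving $R'=R\cup B$.
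3. Each $u\in S$ with $x_u^{\mathbf w}(R')\ge \xi_u$ becomes contagious.

The usual *synchronous* schedule takes $B=I$, so the contagious nodes are those influenced most recently. The *asynchronous* schedule picks one uniform node of $V$ and retires it if it is contagious.

**Assumption 1.** *For some $b\in(0,\infty]$, the function $\Phi$ decreases strictly from $\Phi(0)=1$ to $\Phi(b)=0$, and it is log-concave and $L$-Lipschitz. The true parameter $\mathbf w^*$ lies in a known compact convex set $W\subseteq[0,M]^r$. For every $\mathbf w\in W$, each exposure $x_u^{\mathbf w}(A)$ is nondecreasing in $A$ and at most $b$.*

This covers the following models of [2].

- **IC model:** Take $\Phi(x)=e^{-x}$, and let $f_u(A)$ indicate the in-neighbors of $u$ that lie in $A$. An edge of probability $p$ has weight $-\ln(1-p)$. Large or infinite weights are handled by truncation in Appendix A.3.
- **LT model:** Take the same features, $\Phi(x)=1-x$, and $\|\mathbf w_u\|_1\le1$. This is the model with random thresholds. We do not treat the deterministic variant of [1].
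- **General threshold model:** Take $\Phi(x)=1-x$, with one feature for each nonempty value of $A\cap N(u)$, where $N(u)$ is the set of in-neighbors. Let $W$ consist of all monotone tables with entries in $[0,1]$. Then $r$ is polynomial when in-degrees are $O(\log n)$.

Gaussian or logistic thresholds, conditioned to be positive, are also allowed. In the first two examples $r$ is the number of edges. If the graph is unknown, we use the complete graph.

Given the past, the thresholds of susceptible nodes are independent, and all that is known about $\xi_u$ is that it exceeds $x_u^{\mathbf w}(R)$. The state is therefore a Markov chain. Given $Z$ and $B$, each $u\in S$ independently stays susceptible with probability
$$q_u^{\mathbf w}=\frac{\Phi(x_u^{\mathbf w}(R'))}{\Phi(x_u^{\mathbf w}(R))},\qquad\text{where }0/0=0 .$$

**Definition 1 (Snapshot).** *Fix a known integer $K\ge2$ and put $\alpha=1-1/K$. A snapshot is the state $Z_\tau$, where $\tau$ is independent of the cascade and $\mathbf P(\tau=t)=(1-\alpha)\alpha^t$ for $t\ge0$. The value of $\tau$ is not revealed.*

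Final sets are the limit $K\to\infty$. Under the synchronous schedule, a snapshot is unfinished with probability at most $n/K$. For that schedule a uniform observation time works too (Appendix A.3).

**Measuring loss.** Let $d_K(\mathbf w^*,\mathbf w)$ be the total variation distance between the laws of $(Z_0,\dots,Z_K)$ under the two parameters, with $X\sim\mu$. Let $F_u^{\mathbf w}(X)$ be the probability that $u$ is ever influenced. The excess squared loss used in [1] is the left side of
$$\frac1n\,\mathbf E\big\|F^{\mathbf w}(X)-F^{\mathbf w^*}(X)\big\|_2^2\;\le\; d_K(\mathbf w^*,\mathbf w)+\mathbf P_{\mathbf w^*}(I_K\ne\emptyset).$$
The inequality holds because two coupled cascades that agree for $K$ steps and have ended share their final set. The last term is zero for the synchronous schedule when $K\ge n$. It is at most $n^2/K$ for the asynchronous schedule.

**PAC learnability.** We state bounds in expectation. By Markov's inequality, expected error $\epsilon\delta$ gives error at most $\epsilon$ with probability $1-\delta$. A learner is *proper* if it outputs parameters of the model. Running times count arithmetic operations and evaluations of $\Phi$ and $f_u$.

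## 3 The Independent Cascade and threshold models

The learner in this section receives independent snapshots. It does not need to see the seed sets.

**Theorem 1 (PAC learnability from one snapshot per cascade).** *Under Assumption 1, for every schedule and every seed distribution, the algorithm below reads*
$$m=\big\lceil (30K^2nrLM)^2/\epsilon^4\big\rceil$$
*snapshots and outputs $\mathbf w\in W$ with $\mathbf E\,d_K(\mathbf w^*,\mathbf w)\le\epsilon$. The IC model with arbitrary edge probabilities in $[0,1]$, and the LT model with arbitrary weights, are properly learnable in this sense in time $\mathrm{poly}(n,K,1/\epsilon)$, from $\widetilde O(K^4n^2r^2/\epsilon^4)$ snapshots.*

Appendix A has the complete proof. We first describe the algorithm and why it works.

Given a snapshot $(R,I)$ and a hypothesis $\mathbf w$, draw $B$ from the schedule and put $R'=R\cup B$. Define $g(\mathbf w)=(g_u(\mathbf w))_{u\in V}$ by
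$$g_u(\mathbf w)=\mathbf 1(u\in I)\,f_u(R)-\alpha\Big[\mathbf 1(u\in I\setminus B)+\mathbf 1(u\in S)(1-q_u^{\mathbf w})\Big]f_u(R'). \tag{1}$$
The first term is a statistic of the snapshot. The second is the hypothesis's forecast of the same statistic one step later, discounted by $\alpha$.

Start at any $\mathbf w^1\in W$. Using the $i$th snapshot, set
$$\mathbf w^{i+1}=\mathrm{Proj}_W\big(\mathbf w^i+\eta\, g(\mathbf w^i)\big),\qquad \eta=M/\sqrt m .$$
Output $\mathbf w^i$ for a uniformly random $i\le m$. The analysis rests on one inequality.

**Lemma 2 (The update points toward the truth).** *For every $\mathbf w\in W$,*
$$d_K(\mathbf w^*,\mathbf w)^2\le 30K^2nL\,\big\langle \mathbf w^*-\mathbf w,\ \mathbf E\,g(\mathbf w)\big\rangle .$$

The proof has three steps.

1. **Balance.** A snapshot and its unseen successor have almost the same law. This turns the inner product into an average of products of two errors: the error in the *one-step* infection probability, and the error in the *accumulated* exposure.
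2. **Telescoping.** A single product can be negative, because the hypothesis may underestimate early exposure and overestimate later exposure. Log-concavity implies that each product is at least the increment of a nonnegative potential plus a square. The potential starts at zero, so its increments have nonnegative mean.
3. **Coupling.** The squares control the one-step errors along the true cascade, and these control $d_K$.

Lemma 2 does not depend on the number of features. It therefore also shows that snapshots determine timed cascades in a stable way, with no parametric assumption.

**Corollary 3 (Snapshots determine the dynamics).** *Consider two general threshold models with arbitrary degrees, the same schedule and the same seed distribution. If their snapshot laws are at total variation distance $\Delta$, then $d_K^2\le120K^2n^2\Delta$.*

### 3.1 Efficient computation

**Exact snapshots.** Each iteration evaluates (1) once and projects once. The projection is coordinatewise clipping for IC, projection onto simplices for LT, and a convex quadratic program for general threshold tables. No likelihood or influence function is ever evaluated.

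**Noisy snapshots.** For asynchronous IC, even a weak signal about who is contagious is enough. Influenced nodes may also be missed at random, as in [4].

**Corollary 4 (Misreported statuses).** *In the asynchronous IC model, suppose each node's status is reported independently through a known invertible $3\times3$ stochastic matrix $\Gamma$. Let $\kappa$ be the largest absolute row sum of $\Gamma^{-1}$. Then the conclusion of Theorem 1 holds with $\widetilde O(\kappa^6K^4n^2r^2/\epsilon^4)$ snapshots and time $\mathrm{poly}(n,K,\kappa,1/\epsilon)$.*

**Final sets.** The dependence on $K$ cannot simply be removed. The best known algorithms for learning a parity of $k$ out of $N$ uniform bits with constant noise take time $N^{\Omega(k)}$ [19].

**Proposition 5 (The limit $K=\infty$).** *Suppose LT influence functions can be PAC learned in polynomial time from seed sets and final sets, even improperly. Then there is a constant $c$ such that, for every fixed $k\ge3$, these parities can be learned to accuracy $0.9$ under noise rate $1/4$ in time $O_k(N^c)$.*

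## 4 The continuous-time and Voter models

We now allow recovery, reinfection and arbitrary interactions. Let $\Omega$ be a finite set of configurations with polynomial-length encodings. Let $\chi:\Omega\to[0,1]^n$ be an efficiently computable readout, typically the indicator of the influenced nodes.

A *linear-rate model* is given by $d\ge2$ known, efficiently samplable Markov kernels $P_1,\dots,P_d$ on $\Omega$, called *rules*. At each step it applies rule $j$ with an unknown probability $\theta_j$, so its kernel is $P_\theta=\sum_j\theta_jP_j$. We identify a seed set with the initial configuration $X\sim\mu$. The influence function is
$$F^\theta(X)=\mathbf E[\chi(Z_\tau)\mid Z_0=X],$$
with $\tau$ as in Definition 1. If the process freezes after $D$ steps in expectation, each coordinate is within $D/K$ of the final influence.

Continuous-time models fit this definition exactly. Suppose the rules fire at unknown rates with sum at most $\Lambda$, and the process is observed at an independent exponential time of mean $T$. Add an idle rule to bring the total rate to $\Lambda$. The number of steps before observation is then geometric with $K=1+\Lambda T$, and we may increase $\Lambda$ to make $K$ an integer. Examples include:

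- **Continuous-time IC with exponential delays [21]:** There is one rule per edge, "if $v$ is influenced, influence $u$". A snapshot is just the set of influenced nodes.
- **SIR and SIS epidemics:** Use one infection rule per edge and one recovery rule per node.
- **Asynchronous Voter model:** The rules are "$u$ copies $v$". The seeds may be committed to their opinion.

**Theorem 6 (PAC learnability from two cascades per seed set).** *Suppose each example is a triple $(X,Y,Y')$, where $Y$ and $Y'$ are snapshots of independent cascades from $X\sim\mu$. For every linear-rate model and every $\mu$, an algorithm using $m=\lceil 2K^2\epsilon^{-2}\ln d\rceil$ examples outputs $\theta$ with*
$$\frac1n\,\mathbf E\big\|F^\theta(X)-F^{\theta^*}(X)\big\|_2^2\le\epsilon .$$
*It simulates $O(mdK)$ steps in expectation.*

Appendix B.1 has the proof. The error $F^{\theta^*}(X)-F^\theta(X)$ is linear in $\theta^*-\theta$, with coefficients that can be estimated by restarting the hypothesis from $Y$. The other snapshot gives an independent estimate of the error itself. The product of the two estimates is an update that makes progress in proportion to the squared loss.

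### 4.1 Efficient computation

**Two cascades.** Start with uniform $\theta$. For each example, do the following with independent randomness.

1. Simulate a snapshot $\widehat Y$ of the hypothesis from $X$.
2. For each $j$, apply rule $j$ to $Y$, and simulate a snapshot $U_j$ of the hypothesis from the result.
3. Put $g_j=\frac1n\langle\chi(Y')-\chi(\widehat Y),\chi(U_j)\rangle$. Multiply each $\theta_j$ by $e^{\eta g_j}$, where $\eta=\sqrt{2\ln d/m}$, and normalize.

Output one of the $m$ hypotheses used, uniformly at random.

**One cascade.** At this level of generality the second cascade is necessary.

**Theorem 7 (Hardness with one cascade per seed set).** *Assume the decisional Diffie–Hellman (DDH) assumption for quadratic residues modulo safe primes. There is a family of linear-rate models, with $d$ and $K$ polynomial, for which no polynomial-time learner achieves expected error $1/100$ for all $\theta^*$ and $\mu$ from pairs $(X,Y)$. This holds even if the learner may output any efficiently evaluable predictor.*

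The proof, in Appendix B.2, uses artificial rules. It does not show that the particular examples listed above are hard.

## 5 Conclusion

Activation times are not needed to learn influence efficiently. One undated snapshot per cascade recovers the timed dynamics of IC and log-concave threshold models. Two snapshots per seed set recover the influence function of any linear-rate model.

Our results require a known law for the observation time, and we have not optimized the polynomials. We leave open whether one cascade per seed set suffices for continuous-time IC, and whether Theorem 1 holds when contagious and retired nodes cannot be told apart at all.

# Appendix

## A Proofs for Section 3

### A.1 A one-step inequality

Let $Q=\Phi^{-1}$. It is defined on $(0,1]$, and also at $0$ when $b<\infty$. On this domain put
$$D(a,c)=\int_c^a\big(Q(c)-Q(s)\big)\,ds .$$

**Lemma 8 (One-step inequality).** *Let $0\le x\le x'$ and $0\le y\le y'$ be finite and at most $b$, with $\Phi(x)>0$. Put $p=\Phi(x')/\Phi(x)$ and $q=\Phi(y')/\Phi(y)$. Then*
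$$\Phi(x)(q-p)(x'-y')\ \ge\ D\big(\Phi(x'),\Phi(y')\big)-D\big(\Phi(x),\Phi(y)\big)+\frac{\Phi(x)^2(q-p)^2}{2L}.$$

*Proof.* We use three properties of $D$.

First, $Q$ is decreasing and $|Q(s)-Q(c)|\ge|s-c|/L$. Hence
$$D(a,c)\ge (a-c)^2/(2L). \tag{2}$$

Second, splitting the integral gives
$$D(t,c)-D(a,c)=(t-a)\big(Q(c)-Q(a)\big)+D(t,a). \tag{3}$$

Third, for $\lambda\in[0,1]$ and arguments in the domain,
$$D(\lambda a,\lambda c)\le D(a,c). \tag{4}$$
To prove (4), note that $-\ln\Phi$ is increasing and convex. Its inverse $z\mapsto Q(e^{-z})$ is therefore increasing and concave. For positive $\lambda,s,c$, multiplying $s$ and $c$ by $\lambda$ shifts $-\ln s$ and $-\ln c$ to the right by the same amount. So $Q(\lambda c)-Q(\lambda s)$ has the same sign as $Q(c)-Q(s)$ and no larger absolute value. It follows that
$$D(\lambda a,\lambda c)=\lambda\int_c^a\big(Q(\lambda c)-Q(\lambda s)\big)\,ds\le \lambda D(a,c).$$
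Zero arguments arise only when $b<\infty$, and those cases follow by continuity.

Now put $a=\Phi(x)$ and $c=\Phi(y)$. Then $\Phi(x')=pa$ and $\Phi(y')=qc$, so $Q(pa)=x'$ and $Q(qc)=y'$. Apply (3) with $(qa,pa,qc)$ in place of $(t,a,c)$ and rearrange:
$$a(q-p)(x'-y')=D(pa,qc)-D(qa,qc)+D(qa,pa).$$
Bound the second term using (4) and the third using (2). $\square$

### A.2 Proof of Lemma 2

All expectations are under $\mathbf w^*$. The pair $(Z_\tau,B)$ formed by the learner has the same law as a snapshot together with the batch that actually retires next.

**Balance.** Since $\mathbf P(\tau=t+1)=\alpha\,\mathbf P(\tau=t)$, every function $\psi$ that vanishes on states with $R=\emptyset$ satisfies
$$\mathbf E\,\psi(Z_\tau)=\alpha\,\mathbf E\,\psi(Z_{\tau+1}). \tag{5}$$

Fix $u$. Write $p=q_u^{\mathbf w^*}$, $q=q_u^{\mathbf w}$ and $J=\mathbf 1(u\in S)$. Apply (5) to $\psi(R,I)=\mathbf 1(u\in I)f_u(R)$:
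$$\mathbf E\big[\mathbf 1(u\in I)f_u(R)\big]=\alpha\,\mathbf E\Big[\big(\mathbf 1(u\in I\setminus B)+J(1-p)\big)f_u(R')\Big].$$
Substituting in (1) gives
$$\mathbf E\,g_u(\mathbf w)=\alpha\,\mathbf E\big[J(q-p)f_u(R')\big]. \tag{6}$$
Let $x,x'$ be the exposures of $u$ to $R,R'$ under $\mathbf w^*$, and let $y,y'$ be those under $\mathbf w$. Then
$$\Delta_u:=\langle\mathbf w_u^*-\mathbf w_u,\mathbf E\,g_u(\mathbf w)\rangle=\alpha\,\mathbf E\big[J(q-p)(x'-y')\big].$$

**Telescoping.** For $A\subseteq V$ define
$$H(A)=\frac{D\big(\Phi(x_u^{\mathbf w^*}(A)),\Phi(x_u^{\mathbf w}(A))\big)}{\Phi(x_u^{\mathbf w^*}(A))},$$
with $H(A)=0$ if the denominator is zero. Then $H\ge0$ and $H(\emptyset)=0$.

On the event $J=1$ we have $\Phi(x)>0$ almost surely. On that event we also have
$$D(\Phi(x'),\Phi(y'))/\Phi(x)\ge pH(R'),$$
with equality unless $p=0$. Divide Lemma 8 by $\Phi(x)$ and take expectations:
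$$\frac{\Delta_u}{\alpha}\ \ge\ \mathbf E[JpH(R')]-\mathbf E[JH(R)]+\frac1{2L}\mathbf E\big[J\,\Phi(x)(q-p)^2\big].$$
Applying (5) to $\psi=\mathbf 1(u\in S)H(R)$ gives
$$\mathbf E[JH(R)]=\alpha\,\mathbf E[JpH(R')]\le\mathbf E[JpH(R')].$$
Since $\alpha\ge1/2$, we conclude that
$$\mathbf E\big[J\,\Phi(x)(q-p)^2\big]\le4L\Delta_u. \tag{7}$$

The process $\mathbf 1(u\in S_t)/\Phi(x_u^{\mathbf w^*}(R_t))$ starts at a value at most $1$. It is a supermartingale: given the past and $B$, its next value has mean $J/\Phi(x)$ if $p>0$, and mean $0$ otherwise. Hence $\mathbf E[J/\Phi(x)]\le1$. By Cauchy–Schwarz and (7),
$$e_u:=\mathbf E\big[J|q-p|\big]\le\sqrt{4L\Delta_u}.$$

**Coupling.** Run the two chains from the same seed set. While they agree, use the same batch $B$ and couple the coin of each susceptible node optimally. The probability that they first differ at step $t+1$ is at most
$$\sum_u\mathbf E\big[J|q-p|\ \big|\ \tau=t\big].$$
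For $t<K$ we have $\mathbf P(\tau=t)\ge\frac1K(1-\frac1K)^{K-1}\ge\frac1{eK}$. Summing over $t<K$ gives $d_K\le eK\sum_ue_u$. Therefore
$$d_K^2\le e^2K^2n\sum_ue_u^2\le4e^2K^2nL\sum_u\Delta_u ,$$
and $4e^2<30$. $\square$

### A.3 Proof of Theorem 1

Every coordinate of (1) lies in $[-1,1]$, so $\|g\|_2^2\le r$. Projection onto $W$ does not increase the distance to $\mathbf w^*$. Thus
$$\|\mathbf w^{i+1}-\mathbf w^*\|_2^2\le\|\mathbf w^i-\mathbf w^*\|_2^2-2\eta\langle\mathbf w^*-\mathbf w^i,g(\mathbf w^i)\rangle+\eta^2r .$$
The initial squared distance is at most $M^2r$. Summing over $i$ and taking expectations gives
$$\frac1m\sum_{i=1}^m\mathbf E\langle\mathbf w^*-\mathbf w^i,g(\mathbf w^i)\rangle\le\frac{M^2r}{2\eta m}+\frac{\eta r}2=\frac{Mr}{\sqrt m}.$$
The $i$th snapshot is independent of $\mathbf w^i$, so Lemma 2 applies conditionally on $\mathbf w^i$. The random output therefore satisfies
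$$\mathbf E\,d_K^2\le30K^2nLMr/\sqrt m\le\epsilon^2 .$$
Jensen's inequality gives the first claim. For LT, take $L=M=1$.

For IC we have $L=1$, but the weights may be arbitrarily large. Put $M=\ln(n(m+1)/\epsilon)$ and $W=[0,M]^r$, and truncate each true weight at $M$. Couple the original and truncated models by giving them the same seeds, thresholds and schedule randomness. They produce the same cascade whenever all thresholds are below $M$.

Consequently, the $m$ training cascades and one test cascade all agree, except with probability at most $(m+1)ne^{-M}=\epsilon$. The algorithm then has expected error at most $2\epsilon$ against the original model, provided $m\ge(30K^2nrM)^2/\epsilon^4$. Since $M$ is logarithmic in $m$, some $m=\widetilde O(K^4n^2r^2/\epsilon^4)$ meets this condition. Rescaling $\epsilon$ finishes the proof. $\square$

**Uniform observation times.** Under the synchronous schedule, let $\tau$ be uniform on $\{0,\dots,K\}$ with $K\ge n$, and set $\alpha=1$ in (1). Equation (5) was used twice. Its first use remains an equality, because $\mathbf 1(u\in I)f_u(R)$ vanishes at times $0$ and $K+1$. Its second use needs only $\mathbf E\psi(Z_\tau)\le\mathbf E\psi(Z_{\tau+1})$, which holds because $\psi\ge0$ and $\psi(Z_0)=0$. Finally, $1/(K+1)\ge1/(eK)$. So Theorem 1 holds unchanged.

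### A.4 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* Represent the two models by monotone tables $\mathbf w^*$ and $\mathbf w$, with $\Phi(x)=1-x$. All exposures lie in $[0,1]$, so (1) gives $|\langle\mathbf w^*-\mathbf w,g(\mathbf w)\rangle|\le2n$. By (6), this variable has mean zero when the snapshot comes from $\mathbf w$. Its mean under $\mathbf w^*$ is therefore at most $4n\Delta$. Apply Lemma 2 with $L=1$. $\square$

*Proof of Corollary 4.* Let $v'$ be the node drawn by the schedule. In the IC model, $q_u^{\mathbf w}=e^{-w_{uv'}}$ if $v'$ is a contagious in-neighbor of $u$, and $q_u^{\mathbf w}=1$ otherwise. Given $v'$, the coordinate $g_{uv}$ is thus a function, bounded by $1$, of the statuses of at most three nodes: $u$, $v$ and $v'$.

Apply $\Gamma^{-1}$ to this function in each distinct argument, and evaluate the result at the reported statuses. Reports are independent across nodes, so this gives an unbiased estimate of $g_{uv}$ bounded by $\kappa^3$. Run the algorithm with these estimates and step size $M/(\kappa^3\sqrt m)$. The bound $Mr/\sqrt m$ in Appendix A.3 becomes $\kappa^3Mr/\sqrt m$, and the rest of that proof is unchanged. $\square$

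### A.5 Proof of Proposition 5

Let the hidden parity use coordinates $j_1,\dots,j_k$. Form a directed ring with one node for each even-weight string $\sigma\in\{0,1\}^k$. Give each ring node $2N$ private in-neighbors, indexed by $(j,\beta)\in[N]\times\{0,1\}$. Each private node has a single incoming edge, of weight $1$, from the preceding ring node. This graph does not depend on the parity.

Ring node $\sigma$ puts weight $1/2$ on its predecessor, weight $1/(2k)$ on each of its private nodes $(j_i,\sigma_i)$, and weight $0$ elsewhere. For an input $z\in\{0,1\}^N$, seed every private node of the form $(j,z_j)$.

If one ring node is influenced, its successor's exposure reaches $1$, and eventually all nodes are influenced. So the final set is either $X$ or $V$. It is $X$ with probability
$$\prod_\sigma\Big(1-\frac{|\{i:\sigma_i=z_{j_i}\}|}{2k}\Big).$$
Flipping an even number of relevant bits permutes the factors. The product thus takes one of two values $p_0,p_1$, according to the parity. The average number of agreements is $k/2$, so both values are at most $\exp(-2^{k-3})\le1/e$. By the mean value theorem for finite differences, there is $\zeta\in(0,k)$ with
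$$\Big|\ln\frac{p_0}{p_1}\Big|=\Big|\sum_{i=0}^k(-1)^i\binom ki\ln\Big(1-\frac i{2k}\Big)\Big|=\frac{(k-1)!}{(2k-\zeta)^k}\in(0,\tfrac14).$$

Given an example with noisy label $\beta$, report the final set $X$ with probability $(3p_\beta-p_{1-\beta})/2$, and report $V$ otherwise. The bounds above show that this probability lies in $[0,1]$. At noise rate $1/4$, the report has exactly the law of the LT final set.

Run the assumed learner with $\epsilon=(p_0-p_1)^2/80$. More than half the nodes are not seeds, and each of them has influence $1-p_0$ or $1-p_1$ according to the parity. Average the predictions over these nodes and round to the nearer of the two values. By Markov's inequality, this misclassifies the parity with probability at most $8\epsilon/(p_0-p_1)^2=0.1$. Since $n=2^{k-1}(2N+1)$ and $\epsilon$ depends only on $k$, the running time is $O_k(N^c)$. $\square$

## B Proofs for Section 4

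### B.1 Proof of Theorem 6

Fix $\theta$, and condition on $X$. Memorylessness of $\tau$ gives two identities. The first is
$$F^\theta=(1-\alpha)\chi+\alpha P_\theta F^\theta .$$
The second holds for every function $\psi$ on $\Omega$:
$$\mathbf E\,\psi(Y)=(1-\alpha)\psi(X)+\alpha\,\mathbf E\,(P_{\theta^*}\psi)(Y).$$
Average the first identity at $Y$, using $\mathbf E\chi(Y)=F^{\theta^*}(X)$. Take $\psi=F^\theta$ in the second. Both results equal $\mathbf E F^\theta(Y)$. Since $\alpha/(1-\alpha)=K-1$, equating them gives
$$F^{\theta^*}(X)-F^\theta(X)=(K-1)\sum_j(\theta_j^*-\theta_j)\,\mathbf E\big[(P_jF^\theta)(Y)\mid X\big]. \tag{8}$$

The vector $\chi(Y')-\chi(\widehat Y)$ has conditional mean equal to the left side of (8). The vector $\chi(U_j)$ has conditional mean $\mathbf E[(P_jF^\theta)(Y)\mid X]$. These two vectors are independent given $X$. Take the inner product of (8) with its left side and average over $X$:
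$$\frac1n\,\mathbf E\big\|F^{\theta^*}(X)-F^\theta(X)\big\|_2^2=(K-1)\,\langle\theta^*-\theta,\mathbf E\,g\rangle. \tag{9}$$

Each $g_j$ lies in $[-1,1]$. The regret bound for exponential weights [20, Theorem 2.2], rescaled to this range, holds for every sequence of gain vectors:
$$\sum_{i=1}^m\langle\theta^*-\theta^i,g^i\rangle\le\frac{\ln d}\eta+\frac{\eta m}2=\sqrt{2m\ln d}.$$
Apply (9) conditionally on each $\theta^i$. The random output has expected error at most $(K-1)\sqrt{2\ln d/m}\le\epsilon$. Each example needs $d+1$ simulations, each of expected length at most $K$. $\square$

### B.2 Proof of Theorem 7

**Cryptographic facts.** Let $\mathbb G$ be the group of quadratic residues modulo a safe prime $2P+1$, so $\mathbb G$ has prime order $P$. We use the following standard consequence of DDH [17].

> Let $\gamma$ be a uniform vector over $\mathbb G$ of polynomial length, and let $t_1,\dots,t_m$ be polynomially many independent uniform elements of $\mathbb Z_P$. Then $(\gamma,\gamma^{t_1},\dots,\gamma^{t_m})$ is computationally indistinguishable from $m+1$ independent uniform vectors.

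Put $\ell=\lceil3\log_2P\rceil$, and draw $s\in\{0,1\}^\ell$ uniformly. For $a\in\mathbb G^\ell$ write $[a]_s=\prod_ia_i^{s_i}$.

Polynomially many pairs $(a,[a]_s)$ with independent uniform $a$ are indistinguishable from uniform pairs. To see this, first replace the points $a$ by powers $\gamma^t$ of one uniform vector. The labels become $[\gamma]_s^t$. The maps $s\mapsto[\gamma]_s$ form a universal hash family, so by the leftover hash lemma $(\gamma,[\gamma]_s)$ is within $1/P$ of uniform. Now apply the quoted fact again, with vectors of length $\ell+1$.

Let $\mathrm{bit}(z)$ be the parity of $\min(z,2P+1-z)$. This minimum is a bijection from $\mathbb G$ to $\{1,\dots,P\}$, so the bit of a uniform element has bias at most $1/P$.

**The model.** Initial configurations are triples $(\gamma,h,a)\in\mathbb G^\ell\times\mathbb G\times\mathbb G^\ell$. The other configurations are triples $(j,c,z)$ with $0\le j\le\ell$, $c\in\mathbb G^\ell$ and $z\in\mathbb G$. There are $2\ell+1$ rules, and each does nothing where it does not apply.

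- The start rule draws $t\in\mathbb Z_P$ and sends $(\gamma,h,a)$ to $(0,\,a\gamma^t,\,h^{-t})$, with coordinatewise multiplication.
- For $j\in[\ell]$ and $\beta\in\{0,1\}$, rule $(j,\beta)$ sends $(j-1,c,z)$ to $(j,c,zc_j^\beta)$.

Every coordinate of the readout is $\mathrm{bit}(z)$ at stage $\ell$, and $0$ elsewhere.

Let $\theta^*$ be uniform on the start rule and the $\ell$ rules $(j,s_j)$. Fix a uniform $\gamma$ and put $h=[\gamma]_s$. The distribution $\mu$ draws $a$ uniformly. Since $[c]_s=[a]_sh^t$, at stage $j$ we have
$$z=[a]_s\prod_{i>j}c_i^{-s_i}. \tag{10}$$

Until the last stage is reached, each step advances the stage with probability $1/(\ell+1)$, independently of $s$, $a$ and $c$. Reaching the last stage takes $(\ell+1)^2$ steps in expectation. Take $K=100(\ell+1)^2$. Then every coordinate of $F^{\theta^*}(X)$ is $0$ if $\mathrm{bit}([a]_s)=0$, and is at least $0.99$ otherwise.

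Suppose a learner has expected error at most $1/100$. Average its output coordinates and threshold at $1/2$. This predicts $\mathrm{bit}([a]_s)$ on a fresh $a$ with probability at least $1-0.01/0.49^2>0.95$.

**The reduction.** Generate the training data from $s$ using (10), and replace each vector $\gamma^t$ by an independent uniform vector. By the quoted fact, the prediction probability changes negligibly. The vector $c$ is now uniform and independent of $a$.

For a snapshot at stage $j$, define $\tilde a_i=a_i$ for $i\le j$ and $\tilde a_i=a_ic_i^{-1}$ for $i>j$. Then $\tilde a$ is uniform and independent of $(j,c)$, and (10) says that $z=[\tilde a]_s$. So each such example can be generated from one labelled pair $(\tilde a,[\tilde a]_s)$ without knowing $s$: draw $(j,c)$ and solve for $a$. A snapshot that is still at its initial configuration needs no label. The pair $(\gamma,h)$ and the labelled test point are two more labelled pairs.

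Replacing all these labels by independent uniform elements again changes the prediction probability negligibly. The test label is then independent of everything the predictor sees, so it succeeds with probability at most $1/2+1/P$. This contradicts the bound $0.95$. $\square$
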